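# Gaussian Belief Propagation at Any Signal-to-Noise Ratio: Variance Bounds, Observability and Noncommutative Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the covariances reported by Gaussian belief propagation (BP) in distributed state estimation with vector states and pairwise measurements. The finite network graph is arbitrary, and every self measurement is assumed to have a positive definite information matrix. We show that each limiting BP variance lies between the true variance and the true variance after the worst loss of one link at that node, up to a factor $K$ and a degree factor. Under small independent uniform gain errors, $K$ has, with high probability, a bound independent of all signal-to-noise ratios and condition numbers. This bound is exponential in the number of measurements, which cannot be avoided. When the self measurements vanish, we identify the subspace that BP reports as unobservable at each node. For almost all gains, its verdict on every state coordinate is correct. For all gains, the rank that BP reports is the noncommutative rank of the measurement matrix, and for integer data it is reached in polynomially many iterations. Thus Gaussian BP computes noncommutative rank in deterministic polynomial time.**

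## I. INTRODUCTION

Belief propagation (BP) approximates marginal distributions by passing messages along the edges of a graph. For a linear Gaussian model, each message consists of an information matrix and an information vector, and each node obtains an estimate together with a covariance. Both are exact on acyclic graphs. On cyclic graphs, BP treats as independent pieces of information that have a common origin.

Sui, Marelli and Fu [1] studied Gaussian BP for weighted least-squares (WLS) estimation in networks with vector states. They singled out two questions, namely when BP converges and how accurate its marginals are, and gave sufficient conditions for convergence. It was later shown that the information matrices always converge, and that the estimates converge to the WLS solution when a certain matrix is stable [2], [3]. The accuracy question is therefore a question about covariances.

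For scalar states, the covariance error has been expressed through the loops of the graph [4], [5]. For vector states, it has been bounded in terms of the loop-free depth of a node [6], [7]. These results leave two gaps:

- The bounds rest on weak-coupling or dominance assumptions, and are informative when loops are long compared with the correlation length.
- They do not describe what happens when the self measurements are very weak. This case arises when the regularity condition of [1] is enforced by artificial priors, and when observability is read from BP variances, as in [8].

This paper treats graphs with arbitrarily short loops, at any signal-to-noise ratio (SNR). Under the regularity condition of [1], and with $m$ scalar neighbor measurements, we prove the following.

1) Each limiting BP variance is bounded above and below by true variances, up to an explicit factor $K$ and a degree factor (Theorem 1). If the gains are independent and uniform on $[1-\sigma,1]$, then $\mathbb E K^{1/4}\le(54/\sigma)^m$ for every nominal model (Theorem 2).

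2) As the self measurements vanish, the subspaces that BP reports as unobservable form the smallest maximizer of a Hall-type deficiency (Theorem 3). For any fixed linear function of a node's state, this verdict is correct for almost all gains (Theorem 4).

3) For integer data and a suitable prior weight, BP finds the maximal deficiency within $2m/q$ after $O(q^2\log b)$ iterations, where $b$ bounds the squared norms of the local matrices (Theorem 5). It therefore computes noncommutative rank in polynomial time (Corollary 2).

We do not claim that the estimates converge, and only the first part of Theorem 2 assumes that they do.

Several ingredients come from earlier work. The determinant identity in Lemma 5 is a form of those in [9], [10], and the row bound in its proof corresponds to [7, Lemma 5]. The stable-polynomial step in Theorem 2 follows the method of Gurvits as developed in [11], [12]. Theorem 3 has scalar precursors in [13], [14], and its trace formula can also be deduced from Linnell's theorem [15]. The first part of Theorem 4 follows from Lovász's theorem on spaces spanned by rank-one matrices [16]. The integrality argument in Theorem 5 is Lück's [17], and monotonicity was used to obtain polynomial rates for ferromagnetic BP in [18].

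Polynomial-time algorithms for noncommutative rank are known [19], [20], and a numerical method based on a related fixed-point equation appears in [21]. We do not claim a faster algorithm. The new point is that unmodified BP performs this computation.

## II. PROBLEM FORMULATION

Let $\mathcal G$ be a finite simple graph without isolated nodes, and let $\mathcal N_i$ be the set of neighbors of node $i$. Node $i$ has a state $x_i\in\mathbb R^{n_i}$. The self measurement at node $i$ and the neighbor measurement on an edge $e=\{i,j\}$ are

$$h_i=H_ix_i+\omega_i,\qquad h_e=H_{ij}x_i+H_{ji}x_j+\omega_e\in\mathbb R^{m_e}.$$

The noises are independent, zero-mean and Gaussian, with covariances $W_i>0$ and $W_e>0$. We keep the regularity condition of [1].

*Condition I:* $A_i:=H_i^TW_i^{-1}H_i>0$ for all $i$.

No rank condition is placed on $H_{ij}$. Put $n=\sum n_i$, $m=\sum m_e$, $A=\operatorname{diag}(A_i)$ and $W=\operatorname{diag}(W_e)$. Let $H\in\mathbb R^{m\times n}$ be the matrix of all neighbor measurements. The WLS error covariance is $J^{-1}$, where

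$$J=A+H^TW^{-1}H.$$

Algorithm 1 is Gaussian BP, with the messages written in the measurement spaces.

---

**Algorithm 1** Gaussian BP

1) **Initialization:** $Y_{ij}(0)=0$, $f_{ij}(0)=0$ and $\alpha_i=H_i^TW_i^{-1}h_i$.

2) **Main loop:** For $N=0,1,\dots$, node $i$ does the following.

2.1) It computes

$$Q_i(N)=A_i+\sum_{j\in\mathcal N_i}H_{ij}^TY_{ij}(N)H_{ij},$$

$$\hat x_i(N)=Q_i^{-1}(N)\Big(\alpha_i+\sum_{j\in\mathcal N_i}H_{ij}^Tf_{ij}(N)\Big).$$

It obtains $Q_{i\to j}(N)$ and $\hat x_{i\to j}(N)$ from the same formulas with neighbor $j$ omitted.

2.2) For each edge $e=\{i,j\}$, it sets $X_{ij}(N)=H_{ij}Q_{i\to j}^{-1}(N)H_{ij}^T$ and sends to node $j$

$$Y_{ji}(N+1)=\big(W_e+X_{ij}(N)\big)^{-1},$$

$$f_{ji}(N+1)=Y_{ji}(N+1)\big(h_e-H_{ij}\hat x_{i\to j}(N)\big).$$

---

Write $Z_e=W_e+X_{ij}+X_{ji}$ and $S_{ij}=H_{ij}Q_i^{-1}H_{ij}^T$. Since $Q_i=Q_{i\to j}+H_{ij}^TY_{ij}H_{ij}$, at every iteration we have

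$$(I+X_{ij}Y_{ij})H_{ij}Q_i^{-1}=H_{ij}Q_{i\to j}^{-1},\qquad S_{ij}=(I+X_{ij}Y_{ij})^{-1}X_{ij}.\tag{1}$$

The following monotonicity is standard [2].

*Lemma 1:* The matrices $Y_{ij}(N)$ increase to a fixed point. If a second model has the same $H$, and satisfies $A'\le\lambda A$ and $W'\ge W/\lambda$, then $Y'\le\lambda Y$, $Q'\le\lambda Q$ and $X'\ge X/\lambda$ at every iteration and in the limit.

*Proof:* If $Y'(N)\le\lambda Y(N)$, then successively $Q'(N)\le\lambda Q(N)$, $X'(N)\ge X(N)/\lambda$ and $Y'(N+1)\le\lambda Y(N+1)$. In particular the update preserves order. Convergence follows because $Y(1)\ge Y(0)$ and $Y_{ij}(N)\le W_e^{-1}$. ∎

*Notation 1:* A symbol without the argument $N$ denotes its limit. For a node $i$ and a vector $a\in\mathbb R^{n_i}$, the true and reported variances of $a^Tx_i$ are

$$s=a^T[J^{-1}]_{ii}\,a,\qquad s^{\rm BP}=a^TQ_i^{-1}a.$$

Let $\bar s\ge s$ be the largest true variance of $a^Tx_i$ obtained by deleting one measurement vector $h_e$ with $e\ni i$. Also let

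$$d(N)=\sum_i\operatorname{tr}\big(A_iQ_i^{-1}(N)\big).$$

*Definition 1:* For subspaces $U_i\subset\mathbb R^{n_i}$, the *deficiency* of $U=\bigoplus_iU_i$ is

$$\delta(U)=\sum_i\dim U_i-\sum_{e=\{i,j\}}\dim(H_{ij}U_i+H_{ji}U_j).$$

Its maximum is denoted by $\delta^*$. Counting dimensions gives

$$\dim(U\cap\ker H)\ge\delta(U),\tag{2}$$

so $\delta^*\le\dim\ker H$. We call $H$ *non-degenerate* if equality holds.

*Definition 2:* The matrices $H_{ij}$ have $2m$ rows altogether. Multiplying the $l$-th of these rows by a *gain* $g_l$ gives

$$H(g)=\sum_{l=1}^{2m}g_lv_lu_l^T.$$

Here $u_l\in\mathbb R^n$ is that row padded with zeros, and $v_l\in\mathbb R^m$ is the unit vector of its scalar measurement.

## III. NETWORK GRAPH CONVERSION

We need two conversions. The one in Section III-A lengthens the loops of a network without changing the BP messages. The one in Section III-B turns a rank problem into an estimation problem.

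### A. Conversion of a cyclic graph into one with long loops

A *$k$-fold cover* replaces each node by $k$ copies, and each edge by a perfect matching between the copies of its endpoints. Copies inherit the measurement matrices and noise covariances. Hence the information matrices of BP on the cover are copies of those on $\mathcal G$. A tilde marks quantities of the cover.

*Lemma 2:* For each $N$ there is a finite cover, depending only on $\mathcal G$ and $N$, such that $\operatorname{tr}(\tilde A\tilde J^{-1})\le k\,d(N)$.

*Proof:* Free groups are residually finite, so $\mathcal G$ has a finite cover with no cycle of length at most $2N+1$. In this cover, the $N$-hop neighborhood of a copy of $i$ is a tree, and the WLS covariance at its root is $Q_i^{-1}(N)$ [1, Sec. III-A]. The remaining measurements can only decrease this covariance. ∎

### B. Conversion of a linear matrix into a network

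Let $M_1,\dots,M_p$ be real matrices of equal size with $c$ columns. The *noncommutative rank* of $\sum z_kM_k$ is its rank over the free skew field in the variables $z_k$. By [22], it equals

$$c-\max_{T\subset\mathbb R^c}\Big(\dim T-\dim\sum_kM_kT\Big),\tag{3}$$

where $T$ ranges over subspaces.

Give each block $H_{ij}$ of $H$ its own variable. Replacing $T$ by the direct sum of its projections onto the nodes does not change the image in (3). Thus the noncommutative rank of $H$, in this sense, is $n-\delta^*$.

Conversely, every linear matrix can be encoded in a network. Given $M_1,\dots,M_p$, take one node with state $x\in\mathbb R^c$, one with state $u=(u_1,\dots,u_p)\in\mathbb R^{pc}$, and $p$ relays with states $w_k\in\mathbb R^c$. The edges at relay $k$ measure $x-w_k$ and $w_k-u_k$. An edge between the first two nodes measures $Mu:=\sum_kM_ku_k$.

*Lemma 3:* For this network, $\delta^*$ equals the maximum in (3).

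*Proof:* Choose subspaces $T$, $U$ and $T_k$ for $x$, $u$ and $w_k$. Let $U_k$ be the $k$-th projection of $U$. Since

$$\dim(T+T_k)+\dim(T_k+U_k)\ge\dim T_k+\dim(T+U_k),$$

the deficiency is at most

$$\dim T+\dim(U\cap\ker M)-\sum_k\dim(T+U_k).$$

The natural map $U\cap\ker M\to\bigoplus_k(T+U_k)/T$ has its kernel inside $T^p\cap\ker M$. This last space has dimension $p\dim T-\dim\sum_kM_kT$. Hence the deficiency is at most $\dim T-\dim\sum_kM_kT$. Equality holds for $U=T^p$ and $T_k=T$. ∎

## IV. ACCURACY OF BP AT ANY SNR

A variance can be recovered from the change in a determinant under a rank-one update. We therefore compare the true determinant with its BP approximation in Section IV-A, deduce variance bounds in Section IV-B, and bound the resulting factor in Section IV-C.

*Notation 2:* Define

$$\Delta=\det J\,\det W=\det A\,\det(W+HA^{-1}H^T),$$

$$\Phi=\sum_i\log\det Q_i+\sum_e\log\det Z_e-\sum_{(i,j)}\log\det(I+X_{ij}Y_{ij}),$$

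$$K=2^me^{\Phi}/\Delta,$$

where $(i,j)$ runs over ordered pairs of neighbors. The number $\Phi$ is the Bethe approximation of $\log\Delta$. Let $B$ be the $2m\times2m$ matrix whose only nonzero blocks are

$$B_{(j,i),(i,k)}=Y_{ji}^{1/2}H_{ij}Q_{i\to j}^{-1}H_{ik}^TY_{ik}^{1/2},\qquad k\in\mathcal N_i\setminus\{j\}.$$

With the information matrices at their limit, $-B$ is the iteration matrix of the vectors $Y_{ij}^{-1/2}f_{ij}$.

### A. Accuracy of the determinant

*Lemma 4:* The function $\Phi$ is differentiable in $(A,W)$, with gradients $Q_i^{-1}$ in $A_i$ and $Z_e^{-1}$ in $W_e$. If $d_t$ is the value of $d$ when $A$ is replaced by $tA$, then

$$\Phi=\log\det A+\log\det W+\int_1^\infty(n-d_t)\frac{dt}{t}.\tag{4}$$

*Proof:* Regard the formula for $\Phi$ as a function of independent variables $X,Y,A,W$. Its gradient in $Y_{ij}$ is $S_{ij}-(I+X_{ij}Y_{ij})^{-1}X_{ij}$, and its gradient in $X_{ij}$ is $Z_e^{-1}-(Y_{ij}^{-1}+X_{ij})^{-1}$. Both vanish at the fixed point.

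By Lemma 1, the fixed point is locally Lipschitz in $(A,W)$. Hence only the explicit dependence on $(A,W)$ contributes to the derivative.

For the model $tA$, the quantity $\Phi-n\log t$ therefore has derivative $(d_t-n)/t$. It tends to $\log\det A+\log\det W$ as $t\to\infty$, because $X\to0$ and $Y$ is bounded. This gives (4). ∎

*Lemma 5:* We have $\Delta=e^\Phi\det(I+B)$ and $\det(I+B)\le2^m$. In particular, $K\ge1$.

*Proof:* Work in $\mathbb R^{2m}$, with blocks indexed by ordered pairs. Let $G$ be the map $x\mapsto(H_{ij}x_i)$, and let $\Pi$ exchange the blocks $(i,j)$ and $(j,i)$. Let $Q$, $X$, $Y$ and $\hat W$ be block diagonal, with blocks $Q_i$, $X_{ij}$, $Y_{ij}$ and $W_{\{i,j\}}$. Then

$$J=Q+G^TEG,\qquad E=\hat W^{-1}(I+\Pi)-Y,\qquad Y^{-1}=\hat W+\Pi X\Pi.$$

Split $GQ^{-1}G^T=S_0+S_1$, where $S_0=\operatorname{diag}(S_{ij})=X(I+YX)^{-1}$. We have

$$(I+ES_0)(I+YX)=I+\hat W^{-1}(I+\Pi)X.\tag{5}$$

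The right side has determinant $\prod_e(\det Z_e/\det W_e)$.

Let $T=(I+YX)\Pi Y$. By (5) and $(I+\Pi)\Pi=I+\Pi$,

$$(I+ES_0)T=\big[\hat W^{-1}(I+\Pi)(\hat W+\Pi X\Pi)-I\big]Y=E.$$

Consequently

$$\det J=\det Q\,\det(I+ES_0)\,\det(I+TS_1),$$

which means that $\Delta=e^\Phi\det(I+TS_1)$.

The nonzero blocks of $T$ are $Y_{ij}Z_eY_{ji}$, so $T=T^T=Y\Pi(I+XY)$. Then (1) gives $TS_1=Y^{1/2}BY^{-1/2}$, proving the identity.

The Gram matrix of block row $(j,i)$ of $B$ is

$$Y_{ji}^{1/2}H_{ij}Q_{i\to j}^{-1}(Q_{i\to j}-A_i)Q_{i\to j}^{-1}H_{ij}^TY_{ji}^{1/2}\le Y_{ji}^{1/2}X_{ij}Y_{ji}^{1/2}\le I.$$

Since $B$ has zero diagonal, each of the $2m$ rows of $I+B$ has norm at most $\sqrt2$. Hadamard's inequality completes the proof. ∎

### B. Accuracy of the variances

*Theorem 1:* Under Condition I, for every graph, every node $i$ and every $a\in\mathbb R^{n_i}$,

$$\frac{s}{K}\ \le\ s^{\rm BP}\ \le\ 4\,(|\mathcal N_i|+1)\,K\,\bar s.$$

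*Proof: Lower bound.* Replace $A_i$ by $A_i+taa^T$. This multiplies $\Delta$ by $1+ts$. By Lemma 1, the new information matrix at node $i$ is at least $Q_i+taa^T$. By Lemma 4, $\Phi$ therefore increases by at most

$$\int_0^t\frac{s^{\rm BP}}{1+\tau s^{\rm BP}}\,d\tau=\log(1+ts^{\rm BP}).$$

Lemma 5, applied to the new model, gives $1+ts\le K(1+ts^{\rm BP})$. Now let $t\to\infty$.

*Upper bound.* Let $R=(W+HA^{-1}H^T)^{-1}$, with diagonal blocks $R_e$. Replacing $W_e$ by $W_e+tuu^T$ multiplies $\Delta$ by $1+tu^TR_eu$. By Lemma 1, the new value of $Z_e$ is at least $Z_e+tuu^T$. The preceding argument then gives

$$R_e\le KZ_e^{-1}\le KY_{ij}.$$

Fix $x\in\mathbb R^{n_i}$, and put $c_0^2=x^TA_ix$ and $c_j^2=x^TH_{ij}^TR_{\{i,j\}}H_{ij}x$. Since $K\ge1$,

$$c_0^2+\sum_{j\in\mathcal N_i}c_j^2\le K\,x^TQ_ix.\tag{6}$$

Define $\|(z,y)\|^2=z^TAz+y^TW^{-1}y$. Then $y^TRy=\min_z\|(z,Hz-y)\|^2$. Let $y^j\in\mathbb R^m$ equal $H_{ij}x$ on the edge $\{i,j\}$ and zero elsewhere. There is thus a vector $z^j$ with

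$$\|(z^j,Hz^j-y^j)\|=c_j.$$

In the network without the edge $\{i,j\}$, the information form evaluated at $z^j$ is at most $c_j^2$. By the Cauchy–Schwarz inequality, $|a^Tz_i^j|\le\sqrt{\bar s}\,c_j$.

Extend $x$ by zeros to $\bar x\in\mathbb R^n$, and set $w=\bar x-\sum_jz^j$. Since $H\bar x=\sum_jy^j$,

$$(w,Hw)=(\bar x,0)-\sum_j(z^j,Hz^j-y^j).$$

Hence $(w^TJw)^{1/2}\le c_0+\sum_jc_j$, and so $|a^Tw_i|\le\sqrt s\,(c_0+\sum_jc_j)$. Combining these bounds with (6),

$$|a^Tx|^2\le4\bar s\Big(c_0+\sum_jc_j\Big)^2\le4(|\mathcal N_i|+1)K\bar s\;x^TQ_ix.$$

Taking $x=Q_i^{-1}a$ finishes the proof. ∎

### C. Bounds on the factor $K$

A real polynomial is *real stable* if it has no zero with all variables in the open upper half-plane. We use three standard facts [11], [23]:

- The polynomial $\det(M_0+\sum w_kM_k)$ is real stable when $M_0>0$ and all $M_k\ge0$.
- Products, real specialization of variables, and the operator $1-\partial_{w_1}\partial_{w_2}$ preserve real stability, unless the result is zero.
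- If $c_0+c_1w_1+c_2w_2+c_3w_1w_2$ is real stable, then $c_1c_2\ge c_0c_3$.

*Theorem 2:* Let the graph and the matrices $H$, $A>0$ and $W>0$ be arbitrary.

1) If $B$ has spectral radius $\rho<1$, then $K\le\big(2/(1-\rho)^2\big)^m$.

2) Let $0<\sigma\le1$, and let the gains $g_l$ be independent and uniform on $[1-\sigma,1]$. Then the model $H(g)$ satisfies

$$\mathbb E\,K^{1/4}\le(54/\sigma)^m.$$

In particular, $K\le\theta^{-4}(54/\sigma)^{4m}$ with probability at least $1-\theta$.

*Proof:* Part 1 follows from $K=2^m/\det(I+B)$. For part 2, define

$$F_0(y,z)=\det\Big(A+\sum_ly_lu_lu_l^T\Big)\det\Big(W+\sum_lz_lv_lv_l^T\Big).$$

Let $\bar\Delta$ be the average of $\Delta(g)$ over $g\in\{\pm1\}^{2m}$.

*Step 1: If all $|g_l|\le1$ and $y_l>0$, then $e^{\Phi(g)}\le F_0(y,1/y)$.*

Put $\hat A=A+\sum_ly_lu_lu_l^T$. The matrix with entries $u_l^T\hat A^{-1}u_{l'}$ is at most $\operatorname{diag}(1/y_l)$. Hence

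$$H(g)\hat A^{-1}H(g)^T\le\sum_lv_lv_l^T/y_l.$$

Since $\Delta$ increases with $A$, we obtain $\Delta(g)\le F_0(y,1/y)$.

The polynomial $F_0$ is a product over nodes and edges. The same inequality on a $k$-fold cover therefore reads $\tilde\Delta\le F_0(y,1/y)^k$.

Formula (4) also holds for $\log\Delta$, with $\operatorname{tr}(AJ^{-1})$ in place of $d$. For the cover in Lemma 2, it gives

$$\frac1k\log\tilde\Delta\ge\log\det A+\log\det W+\int_1^\infty\big(n-d_t(N)\big)\frac{dt}t.$$

The right side increases to $\Phi(g)$ as $N\to\infty$, proving the claim.

*Step 2: We have $\inf_{y>0}F_0(y,1/y)\le4^m\bar\Delta$.*

Define recursively

$$F_l=(1+\partial_{y_l}\partial_{z_l})F_{l-1}\big|_{y_l=z_l=0}.$$

Each $F_l$ is multi-affine, with nonnegative coefficients and a positive constant term. Also, $F_l(y,-z)$ is real stable.

Fix the other variables at positive values, and write $F_{l-1}=c_0+c_1y_l+c_2z_l+c_3y_lz_l$. Stability after the sign change gives $c_1c_2\le c_0c_3$. Thus

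$$\inf_{y_l>0}F_{l-1}\big|_{z_l=1/y_l}=c_0+c_3+2\sqrt{c_1c_2}\le2(c_0+c_3)=2F_l.$$

By induction, $\inf_{y>0}F_0(y,1/y)\le4^mF_{2m}$.

It remains to identify $F_{2m}$. Embed $u_l$ and $v_l$ in $\mathbb R^n\oplus\mathbb R^m$, so that

$$\Delta(g)=\det\Big(\operatorname{diag}(A,W)+\sum_lg_l(u_lv_l^T-v_lu_l^T)\Big).\tag{7}$$

For any square matrix $M$, the matrix determinant lemma gives

$$\frac12\sum_{g=\pm1}\det\big(M+g(uv^T-vu^T)\big)=(1+\partial_y\partial_z)\det(M+yuu^T+zvv^T)\big|_{y=z=0}.$$

Applying this for each $l$ shows that $F_{2m}=\bar\Delta$.

*Step 3: We have $\mathbb E(\bar\Delta/\Delta)^{1/4}\le(32/\sigma)^m$.*

Let $\Delta_l(g_1,\dots,g_l)$ be the average of $\Delta$ over signs in the remaining variables. Thus $\Delta_0=\bar\Delta$ and $\Delta_{2m}=\Delta$.

By (7), $\Delta_l$ is a polynomial of degree at most two in $g_l$, and it is positive on $\mathbb R$. It is therefore constant or of the form $c|g_l-\zeta|^2$ with $\zeta\in\mathbb C$. Its average over $g_l=\pm1$ is $\Delta_{l-1}$.

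If it is constant or $|\zeta|>3$, then $\Delta_{l-1}/\Delta_l\le4$. If $|\zeta|\le3$, then

$$\mathbb E_{g_l}(\Delta_{l-1}/\Delta_l)^{1/4}\le2\,\mathbb E|g_l-\zeta|^{-1/2}\le\frac4\sigma\int_0^{\sigma/2}\frac{dt}{\sqrt t}=\sqrt{32/\sigma}.$$

Multiplying the $2m$ conditional bounds proves the claim.

Steps 1 and 2 give $K\le8^m\bar\Delta/\Delta$. The theorem follows from Step 3, the inequality $32\cdot8^{1/4}<54$, and Markov's inequality. ∎

*Remark 1:* The information supplied by the neighbor measurements is $\frac12\log(\Delta/(\det A\det W))$. Replacing $\log\Delta$ by $\Phi$ gives its BP estimate. By Lemma 5, this estimate is never too low by more than half a bit per scalar measurement. Under the gain errors of Theorem 2, it is too high on average by at most $2\log(54/\sigma)$ nats per scalar measurement. Neither bound depends on the network size or the SNR.

*Remark 2:* An exponential factor is needed in Theorem 1. Take nodes with states $(u_t,v_t)$, $0\le t\le L$, and scalar relays $w_t$. For $t<L$, measure

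$$u_{t+1}-u_t-v_t,\qquad w_t-u_t-v_t,\qquad v_{t+1}-w_t$$

with unit noise. Let $A_0=I$, and let all other $A_i$ tend to zero. By induction from node $L$, the backward messages vanish.

The true variance of $u_t+v_t$ then obeys $\tau_{t+1}=4\tau_t+3$, while the BP variance obeys $\tau_{t+1}=2\tau_t+3$. At $t=L$, their ratio has order $2^{m/3}$. Small gain errors change the two growth rates only slightly.

## V. OBSERVABILITY AS REPORTED BY BP

We now multiply every $A_i$ by $\varepsilon$ and let $\varepsilon\to0$. Up to scaling, this sends the SNR of the neighbor measurements to infinity. A self measurement that should keep its weight can be listed among the neighbor measurements, with zero coefficients at the other end.

After changes of coordinates at the nodes and edges, we may assume that

$$A=\varepsilon I,\qquad W=I.$$

These changes preserve $\delta^*$, and carry its maximizers and $\ker H$ to their counterparts. We write $d_\varepsilon$ and $\Phi(\varepsilon)$, and put $\bar h=\max\|H_{ij}\|$.

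*Definition 3:* The quantity $a^Tx_i$ is *observable* if it vanishes on $\ker H$, or equivalently if $\varepsilon s\to0$. BP *declares it observable* if $\varepsilon s^{\rm BP}\to0$.

### A. A balance law for the information matrices

BP satisfies an exact counterpart of the rank–nullity formula. The amount by which an iterate violates this formula bounds its distance from the limit.

*Lemma 6:* We have

$$d_\varepsilon=n-m+\sum_e\operatorname{tr}Z_e^{-1},\qquad\Phi(1)\le m\log(1+2\bar h^2),\tag{8}$$

and, for every $N\ge1$,

$$0\le d_\varepsilon(N)-d_\varepsilon\le\frac{m\log(1+\bar h^2/\varepsilon)}{2N}.\tag{9}$$

*Proof:* Fix an iteration $t$. Let $\psi_{ij}(Y)=\operatorname{tr}[(I+XY)^{-1}XY]$ with $X=X_{ij}(t)$, and let $\nu(t)=\sum_e\operatorname{tr}Z_e^{-1}(t)$. Taking traces in $Q_i^{-1}Q_i=I$ and using (1) gives

$$n-d_\varepsilon(t)=\sum_{(i,j)}\psi_{ij}(Y_{ij}(t)).$$

The update rule gives $\psi_{ij}(Y_{ij}(t+1))=\operatorname{tr}[Z_e^{-1}(t)X_{ij}(t)]$. These terms sum to $m-\nu(t)$. Hence

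$$d_\varepsilon(t)-\nu(t)-(n-m)=r(t):=\sum_{(i,j)}\big[\psi_{ij}(Y_{ij}(t+1))-\psi_{ij}(Y_{ij}(t))\big].$$

Letting $t\to\infty$ proves the identity in (8). Since $X_{ij}\le(\bar h^2/\varepsilon)I$, this identity implies $n-d_\varepsilon\le2m\bar h^2/(\varepsilon+2\bar h^2)$. Substitution in (4) gives the bound on $\Phi(1)$.

By Lemma 1, $d_\varepsilon(t)$ decreases and $\nu(t)$ increases. Therefore

$$0\le d_\varepsilon(t)-d_\varepsilon\le r(t).$$

For $Y>0$ and $M=Y^{1/2}XY^{1/2}$, the gradient of $\psi_{ij}$ is

$$Y^{-1/2}M(I+M)^{-2}Y^{-1/2}\le\tfrac14Y^{-1}.$$

Integrate along the increasing segment from $Y_{ij}(t)$ to $Y_{ij}(t+1)$, and sum over $t\ge1$. This yields

$$\sum_{t\ge1}r(t)\le\frac14\sum_{(i,j)}\log\frac{\det Y_{ij}}{\det Y_{ij}(1)}\le\frac m2\log(1+\bar h^2/\varepsilon).$$

The left side is at least $N(d_\varepsilon(N)-d_\varepsilon)$. ∎

### B. The subspaces reported as unobservable

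*Theorem 3:* For every graph and every $H$, the matrices $\varepsilon Q_i^{-1}$ decrease to limits $P_i$ as $\varepsilon\downarrow0$. Let $V_i=\operatorname{range}P_i$ and $V=\bigoplus_iV_i$. Then

$$\sum_i\operatorname{tr}P_i=\delta(V)=\delta^*,$$

and $V$ is contained in every maximizer of $\delta$. BP declares $a^Tx_i$ observable if and only if $a\perp V_i$.

*Proof:* By Lemma 1, $\varepsilon Q_i^{-1}$ and $\varepsilon X_{ij}$ decrease to limits $P_i$ and $\Xi_{ij}$.

For $M\ge0$, define

$$M^\sharp(v)=\sup_u(2u^Tv-u^TMu).$$

This equals $v^TM^+v$ on the range of $M$ and is infinite elsewhere, so it determines $M$. Exchanging suprema shows that $M_\varepsilon\downarrow M$ implies $M_\varepsilon^\sharp\uparrow M^\sharp$.

Since $Y_{ij}/\varepsilon=(\varepsilon I+\varepsilon X_{ji})^{-1}$, the definition of $Q_i$ gives

$$P_i^\sharp(x)=|x|^2+\sum_{j\in\mathcal N_i}\Xi_{ji}^\sharp(H_{ij}x).\tag{10}$$

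Next,

$$S_{ij}^\sharp(v)=\inf\{x^TQ_ix:H_{ij}x=v\}=X_{ij}^\sharp(v)+v^TY_{ij}v.$$

Dividing by $\varepsilon$ and passing to the limit, we obtain

$$(H_{ij}P_iH_{ij}^T)^\sharp=\Xi_{ij}^\sharp+\Xi_{ji}^\sharp.\tag{11}$$

The right side is symmetric in $i$ and $j$. Thus $C_e:=H_{ij}P_iH_{ij}^T$ is the same at both ends of $e$, and its range is $H_{ij}V_i=H_{ji}V_j$.

Write $P_i=\sum_kw_kw_k^T$ with nonzero orthogonal vectors $w_k$, and sum (10) over $x=w_k$. Do the same with $C_e$ in (11). This gives

$$\dim V_i=\operatorname{tr}P_i+\sum_{j\in\mathcal N_i}\operatorname{tr}(\Xi_{ji}^+C_{\{i,j\}}),$$

$$\operatorname{rank}C_e=\operatorname{tr}(\Xi_{ij}^+C_e)+\operatorname{tr}(\Xi_{ji}^+C_e).$$

Summing over nodes and edges shows that $\delta(V)=\sum_i\operatorname{tr}P_i$.

Now let $U=\bigoplus_iU_i$ be arbitrary, and let the columns of $E_i$ be an orthonormal basis of $U_i$. Run BP with the matrices $H_{ij}E_i$, and mark its quantities by primes. For $Q>0$,

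$$E_i(E_i^TQE_i)^{-1}E_i^T\le Q^{-1}.$$

Induction therefore gives $Y'(N)\ge Y(N)$, and hence $E_iP_i'E_i^T\le P_i$.

The range of $Z_e'-I$ lies in $H_{ij}U_i+H_{ji}U_j$. So (8) gives $d_\varepsilon'\ge\delta(U)$, and

$$\delta(U)\le\sum_i\operatorname{tr}P_i'\le\sum_i\operatorname{tr}P_i=\delta(V).$$

Thus $V$ is a maximizer. If $U$ is also one, then $E_iP_i'E_i^T=P_i$ for all $i$, so $V\subset U$. ∎

Theorem 3 says that $n-d_\varepsilon$ tends to the noncommutative rank of $H$. With the true covariances in place of those of BP, the limit would be the ordinary rank. The next result shows that the two typically agree.

*Theorem 4:* Fix any graph and any nominal $H$. Let $\Omega$ be the set of gains at which $H(g)$ has its largest rank. The complement of $\Omega$ has measure zero, and the following hold.

1) For every $g\in\Omega$, $H(g)$ is non-degenerate, and everything that BP declares observable is observable.

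2) Fix a node $i$ and a vector $a$. For almost every $g$, BP declares $a^Tx_i$ observable if and only if it is observable.

*Proof:* The complement of $\Omega$ is a proper algebraic set. Let $U_i$ be spanned by the $i$-th components of all vectors in $\ker H(g)$, $g\in\Omega$, and put $U=\bigoplus_iU_i$.

Call a scalar measurement *active* if one of its two vectors $u_l$ is not orthogonal to $U$. Let $F(g)$ be the restriction to $U$ of the active rows of $H(g)$. For $g\in\Omega$ we have $\ker F(g)=\ker H(g)$, so the rank of $F(g)$ is constant on $\Omega$.

We claim that $F(g)$ is onto for $g\in\Omega$. Otherwise there is a polynomial vector $y(g)$ with $y^TF\equiv0$ and with some entry $y_r\not\equiv0$. Let $x(g)$ be any polynomial solution of $H(g)x(g)\equiv0$. It takes values in $U$.

Let $g_l$ be either gain of measurement $r$. Differentiate $Fx\equiv0$ with respect to $g_l$, and multiply by $y^T$. This gives $y_r\,u_l^Tx\equiv0$, so $u_l^Tx\equiv0$.

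By Cramer's rule, every vector in $\ker H(g_0)$ with $g_0\in\Omega$ is a value of such a polynomial solution. Each $u_l$ is supported on one node, so both vectors of measurement $r$ are orthogonal to $U$. This contradicts the fact that $r$ is active.

For $g\in\Omega$, it follows that

$$\dim\ker H(g)=\dim U-\#\{\text{active measurements}\}\le\delta(U).$$

By (2), $H(g)$ is non-degenerate and $U$ is a maximizer. Applying (2) to $V$ and using Theorem 3, we obtain

$$\ker H(g)\subset V\subset U.$$

This proves part 1.

If $a\perp U_i$, these inclusions show that $a^Tx_i$ is observable, and declared observable, throughout $\Omega$. Otherwise some polynomial solution has $a^Tx_i(g)\not\equiv0$. Then $a^Tx_i$ is unobservable for almost every $g$, and by part 1 BP does not declare it observable. ∎

*Corollary 1:* The factor $K$ is bounded on $0<\varepsilon\le1$ if and only if $H$ is non-degenerate. In that case, let $a\ne0$, and suppose that $a^Tx_i$ is either unobservable or remains observable after the loss of any one edge at node $i$. Then $s^{\rm BP}/s$ stays between positive constants on $0<\varepsilon\le1$.

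*Proof:* The derivative of $\Phi$ in $\log\varepsilon$ is $d_\varepsilon$, which decreases to $\delta^*$ as $\varepsilon\downarrow0$. Thus

$$\Phi(\varepsilon)\le\Phi(1)+\delta^*\log\varepsilon,\qquad\Phi(\varepsilon)=(\delta^*+o(1))\log\varepsilon.$$

Since $\log\Delta=(\dim\ker H)\log\varepsilon+O(1)$, the first claim follows.

Theorem 1 then bounds $s^{\rm BP}/s$ from below. In the unobservable case, $s\ge c/\varepsilon$ for some $c>0$, while $s^{\rm BP}\le|a|^2/\varepsilon$. In the other case, $\bar s$ is bounded above and $s$ is bounded below, so Theorem 1 applies again. ∎

*Remark 3:* Neither hypothesis can be dropped. On a triangle with scalar states and measurements $x_i\pm x_j$, BP reports $s^{\rm BP}=(\varepsilon^2+4\varepsilon)^{-1/2}$ for every choice of signs. With three differences, $H$ is degenerate and $s\ge1/(3\varepsilon)$. With three sums, $H$ is non-degenerate and $s$ is bounded, but losing an edge destroys observability.

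### C. The number of iterations

*Theorem 5:* Let $H$ have integer entries, and let $b\ge2+4\bar h^2$ and $q\ge1$ be integers. Run Algorithm 1 with $W=I$, $A=\varepsilon I$ and $\varepsilon=b^{-q}$. On every graph, for all $N\ge q^2\log b$,

$$\delta^*\le d_\varepsilon(N)\le\delta^*+\frac{2m}{q}.$$

*Proof:* The lower bound follows from Theorem 3 and (9).

Take the cover of Lemma 2 for a depth $N'$, and let $\kappa=\dim\ker\tilde H$. For every $\varepsilon'>0$, that lemma gives

$$\kappa\le\varepsilon'\operatorname{tr}(\varepsilon'I+\tilde H^T\tilde H)^{-1}\le k\,d_{\varepsilon'}(N').$$

The product of the nonzero eigenvalues of $\tilde H^T\tilde H$ is a positive integer. Hence $\tilde\Delta\ge\varepsilon^\kappa$. Applying Lemma 5 to the cover, where $\tilde\Phi=k\Phi$, yields

$$\Phi(\varepsilon)\ge d_{\varepsilon'}(N')\log\varepsilon-m\log2.$$

Let $N'\to\infty$ and then $\varepsilon'\to0$. By Theorem 3,

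$$\Phi(\varepsilon)\ge\delta^*\log\varepsilon-m\log2.$$

Since $d_\varepsilon$ is nondecreasing in $\varepsilon$, we also have $\Phi(1)-\Phi(\varepsilon)\ge d_\varepsilon\log(1/\varepsilon)$. Together with (8), these inequalities give

$$d_\varepsilon-\delta^*\le\frac{m\log(2+4\bar h^2)}{\log(1/\varepsilon)}\le\frac mq.$$

Finally, (9) gives $d_\varepsilon(N)-d_\varepsilon\le m(q+1)(\log b)/(2N)\le m/q$. ∎

*Corollary 2:* Let $M_1,\dots,M_p$ be integer matrices. Gaussian BP on the network of Section III-B, run with polynomially many bits of precision, computes the noncommutative rank of $\sum z_kM_k$ in deterministic polynomial time.

*Proof:* Choose $b$ of polynomial bit length, and take $q=8m$ and $N=\lceil q^2\log b\rceil$. Then $d_\varepsilon(N)$ is within $1/4$ of the integer $\delta^*$. By Lemma 3, this integer determines the noncommutative rank.

After the first iteration, the eigenvalues of every $Y_{ij}$ lie in $[(1+\bar h^2/\varepsilon)^{-1},1]$. Put $\eta=1/(10nN)$. Each message can be rounded, with polynomially many bits, to within a factor $e^{\pm\eta}$ in the semidefinite order.

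By the induction in Lemma 1, an update does not enlarge such a factor. The accumulated factor is therefore at most $e^{\pm N\eta}$. Since $d_\varepsilon(N)\le n$, rounding changes it by less than $1/4$, and the nearest integer is still $\delta^*$. ∎

## VI. CONCLUSION

Under the regularity condition of [1], the variances of Gaussian BP are bounded on both sides by true variances, on every finite graph. With small random gain errors, the factor in these bounds is, with high probability, bounded independently of the SNR, although it can be exponential in the network size. As the self measurements vanish, BP finds the smallest maximizer of the deficiency and reports the noncommutative rank. For almost all gains, this gives the correct observability verdict on each state coordinate. A natural next problem is to determine how much measurement redundancy makes the variance ratio polynomial in the network size.

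## REFERENCES

[1] T. Sui, D. E. Marelli, and M. Fu, "Convergence analysis of Gaussian belief propagation for distributed state estimation," in *Proc. IEEE Conference on Decision and Control*, 2015.

[2] J. Du, S. Ma, Y.-C. Wu, S. Kar, and J. M. F. Moura, "Convergence analysis of distributed inference with vector-valued Gaussian belief propagation," arXiv:1611.02010.

[3] J. Du, S. Ma, Y.-C. Wu, S. Kar, and J. M. F. Moura, "Convergence analysis of belief propagation for pairwise linear Gaussian models," arXiv:1706.04074.

[4] Y. Weiss and W. T. Freeman, "Correctness of belief propagation in Gaussian graphical models of arbitrary topology," *Neural Computation*, vol. 13, 2001.

[5] D. M. Malioutov, J. K. Johnson, and A. S. Willsky, "Walk-sums and belief propagation in Gaussian graphical models," *Journal of Machine Learning Research*, vol. 7, 2006.

[6] T. Sui, D. Marelli, M. Fu, and R. Lu, "Accuracy analysis for distributed weighted least-squares estimation in finite steps and loopy networks," arXiv:1806.09104.

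[7] D. Marelli, T. Sui, M. Fu, and X. Sun, "Convergence and accuracy analysis for a distributed static state estimator based on Gaussian belief propagation," arXiv:2004.01969.

[8] M. Ćosović, M. Delalić, D. Raca, and D. Vukobratović, "Observability analysis for large-scale power systems using factor graphs," *IEEE Transactions on Power Systems*, vol. 36, 2021.

[9] J. K. Johnson, V. Y. Chernyak, and M. Chertkov, "Orbit-product representation and correction of Gaussian belief propagation," arXiv:0904.3769.

[10] Y. Watanabe and K. Fukumizu, "Loopy belief propagation, Bethe free energy and graph zeta function," arXiv preprint, 2011.

[11] N. Anari and S. Oveis Gharan, "A generalization of permanent inequalities and applications in counting and optimization," in *Proc. ACM Symposium on Theory of Computing*, 2017.

[12] D. Straszak and N. K. Vishnoi, "Belief propagation, Bethe approximation and polynomials," *IEEE Transactions on Information Theory*, vol. 65, 2019.

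[13] K. Aomoto, "Point spectrum on a quasi homogeneous tree," *Pacific Journal of Mathematics*, vol. 147, 1991.

[14] M. Lelarge, "Loopy annealing belief propagation for vertex cover and matching: Convergence, LP relaxation, correctness and Bethe approximation," arXiv preprint, 2014.

[15] P. A. Linnell, "Division rings and group von Neumann algebras," *Forum Mathematicum*, vol. 5, 1993.

[16] L. Lovász, "Singular spaces of matrices and their application in combinatorics," *Boletim da Sociedade Brasileira de Matemática*, vol. 20, 1989.

[17] W. Lück, "Approximating $L^2$-invariants by their finite-dimensional analogues," *Geometric and Functional Analysis*, vol. 4, 1994.

[18] F. Koehler, "Fast convergence of belief propagation to global optima: Beyond correlation decay," in *Advances in Neural Information Processing Systems*, 2019.

[19] A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson, "Operator scaling: Theory and applications," *Foundations of Computational Mathematics*, vol. 20, 2020.

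[20] G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam, "Constructive non-commutative rank computation is in deterministic polynomial time," *Computational Complexity*, vol. 27, 2018.

[21] J. Hoffmann, T. Mai, and R. Speicher, "Computing the noncommutative inner rank by means of operator-valued free probability theory," arXiv preprint, 2023.

[22] M. Fortin and C. Reutenauer, "Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank," *Séminaire Lotharingien de Combinatoire*, vol. 52, 2004.

[23] D. G. Wagner, "Multivariate stable polynomials: Theory and applications," *Bulletin of the American Mathematical Society*, vol. 48, 2011.
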